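# On the Policy Families for Which Mirror Ascent Converges Exactly in Continuous Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy mirror ascent over continuous state and action spaces when the policy learns both the location and the scale of its action noise. Call the method *exact* if, for a generic reward, almost every bounded trajectory of its small-step limit converges to a locally optimal deterministic policy. For smooth finite-horizon problems with linear features, we determine all symmetric noise laws for which Kullback–Leibler (KL) mirror ascent is exact. They are the Gaussian and the Student $t$ laws with $\nu\ge2$ degrees of freedom. For $\nu<2$, which includes the Cauchy policy, the scale collapses too early, and almost no trajectory reaches a stationary deterministic policy. Every remaining law creates spurious stochastic optima that no mirror map removes. We repair the range $\nu<2$ with a barrier on the scale, and the repaired method rejects shallow local optima that trap Gaussian policies. Given an exact critic, the threshold $\nu=2$ also governs local convergence with a constant step size and one episode per update.

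## 1 Introduction

Reinforcement learning (RL) with continuous actions usually explores by adding noise to a parameterized control law. The noise is most often Gaussian. Beta (Chou et al., 2017), Student (Kobayashi, 2019) and Cauchy policies (Bedi et al., 2022; 2024) have also been proposed, and a broad empirical comparison favors the Student law (Zhu et al., 2025).

Bedi et al. (2022) asked which parameterizations converge exactly to stationarity. They argued for the Cauchy policy because its score is bounded, and their best results came from mirror ascent with the KL divergence. Their analysis keeps the noise scale fixed. In that regime moment bounds on the score suffice (Yuan et al., 2022), and Gaussian and Cauchy policies receive guarantees of the same kind (Fatkhullin et al., 2023).

A fixed scale, however, optimizes a smoothed problem. The learned control law need not be stationary for the problem one set out to solve. To remove this bias the scale must be learned as well. The KL geometry then slows each control parameter in proportion to the square of its scale, so the two parts of the policy compete. We therefore ask:

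*For which noise laws does mirror ascent on location and scale find a locally optimal deterministic policy?*

We answer this question for all symmetric laws with finite Fisher information (Table 1).

| Noise law | Exact with KL | Exact with some mirror map | Obstruction |
|---|---|---|---|
| Gaussian; Student, $\nu\ge2$ | **Yes** | Yes | None |
| Student, $\nu<2$ (Cauchy: $\nu=1$) | No | **Yes** | Early collapse of the scale |
| All others (Laplace, logistic, …) | No | No | Spurious stochastic optima |

*Table 1: The classification of Theorems 4.6 and 4.7.*

The closest earlier result is due to Akimoto et al. (2012). For a rank-based natural gradient flow of isotropic Gaussians, they prove global convergence on convex quadratics. On smooth functions they prove local convergence and rule out collapse at noncritical points. Montenegro et al. (2025) analyze policy gradient with changing stochasticity under gradient domination. Wierstra et al. (2014) use Cauchy laws in natural evolution strategies. To our knowledge, no classification of noise laws was known, even for one-step problems.

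Several of our ingredients are classical. Gaussian smoothing solves the heat equation, a fact applied to policy gradient by Wang et al. (2024). Student smoothing solves the extension problem of Caffarelli and Silvestre (2007). Singling out a kernel by a maximum principle is an idea from scale-space theory (Babaud et al., 1986). Our use of stable manifolds follows Lee et al. (2016).

Our contributions are the following.

- We prove that KL mirror ascent is exact if and only if the noise is Gaussian or Student with $\nu\ge2$ (Theorem 4.6). No concavity, gradient domination or realizability is assumed.
- We make every Student policy with $\nu<2$ exact by adding a barrier to the divergence. Its limits satisfy a nonlocal optimality condition, which gives a precise sense in which heavy tails help (Theorem 4.7).
- We prove the same threshold locally for the sampled algorithm with constant step size and unit batch size (Theorem 4.8).

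## 2 Markov Decision Problems

Consider a Markov decision process with horizon $H$, states in $\mathcal S\subseteq\mathbb R^q$, actions in $\mathbb R^m$, a fixed initial law, transition kernels $\mathbb P_h(\cdot|s,a)$ and rewards $r_h(s,a)$. Let $\mathcal R$ be the Banach space of measurable rewards that are $C^4$ in $a$, normed by the supremum of their $a$-derivatives of orders $0$ to $4$.

A *block* $i=(h,j)$ is one action coordinate at one stage. It has parameters $\theta_i=(w_i,\sigma_i)\in\mathbb R^d\times(0,\infty)$ and acts by
$$a_{h,j}=\varphi(s_h)^\top w_i+\sigma_i\xi_i,$$
where the $\xi_i$ are independent with density $p$. The first entry of the feature vector $\varphi$ equals $1$. We write $b_i$ for the first entry of $w_i$, and $e_i$ for the corresponding unit vector in $w$-space.

Let $\Theta$ be the parameter set. Its closure $\overline\Theta$ allows $\sigma_i=0$. Let $J(\theta)$ be the expected total reward, and let $f(w)=J(w,0)$ be the value of the deterministic policy. Conditioning on the noise gives
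$$J(w,\sigma)=\mathbb E\,f\Big(w+\sum_i\sigma_i\xi_ie_i\Big).\tag{1}$$
The same identity holds for $\Sigma_i(\theta):=\mathbb E_\theta[\varphi(s_h)\varphi(s_h)^\top]$.

The location and scale scores are $\psi=-p'/p$ and $\chi(x)=x\psi(x)-1$. Put $I_1=\mathbb E\psi(\xi)^2$ and $I_2=\mathbb E\chi(\xi)^2$. Rescaling $p$ does not change the policy family, so we identify densities that differ by a rescaling.

**Example 1 (Student and Gaussian parameterizations).** For $0<\nu<\infty$ let $p_\nu(x)\propto(1+x^2/\nu)^{-(\nu+1)/2}$. Let $p_\infty$ be the standard Gaussian, with $1/\infty=0$. The Cauchy law is $p_1$. The scores are
$$\psi(x)=\frac{(1+1/\nu)x}{1+x^2/\nu},\qquad \chi(x)=\frac{x^2-1}{1+x^2/\nu}.$$

### 2.1 Learned Scales and Hidden Bias

Two things can go wrong when the scale is learned. First, $J$ may have a local maximum with $\sigma>0$ at a point where $\nabla f\ne0$. The scale then never vanishes. Second, $\sigma$ may vanish so quickly that $w$ freezes on a slope of $f$. The first failure depends on the whole shape of $p$ and the second on its tails. A bounded score prevents neither.

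## 3 Mirror Ascent with a Learned Scale

Put $u_i=\log\sigma_i$ and $D_i=\sigma_i\,\partial/\partial\sigma_i$. To second order, the KL divergence between the trajectory laws of two nearby policies is
$$\tfrac12\sum_i\big(I_1\sigma_i^{-2}\,\delta w_i^\top\Sigma_i\,\delta w_i+I_2\,\delta u_i^2\big).$$
The small-step limit of KL mirror ascent is therefore the natural gradient flow (Kakade, 2002)
$$\dot w_i=\sigma_i^2M_i\nabla_{w_i}J,\qquad \dot u_i=\kappa(\sigma_i)D_iJ,\tag{2}$$
with $M_i=(I_1\Sigma_i)^{-1}$ and $\kappa=1/I_2$. We call it the *KL flow*.

For $p=p_\nu$ with $\nu<2$, we also consider adding to the KL term the Bregman divergence of the convex barrier $\sum_i\sigma_i^{\nu-2}/((2-\nu)(3-\nu))$. This gives (2) with
$$\kappa(\sigma)=1/(I_2+\sigma^{\nu-2}),\tag{3}$$
which we call the *barrier flow*. For the Cauchy policy the barrier is $\sum_i1/(2\sigma_i)$.

**Optimality criterion.** A set of rewards is *generic* if it contains a dense $G_\delta$ subset of $\mathcal R$. A flow is *exact* if the following holds for a generic set of rewards. From Lebesgue-almost every initial point, the trajectory $(w(t),\sigma(t))$ is either unbounded or converges to $(w^*,0)$, where $w^*$ is a strict local maximizer of $f$.

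Unbounded trajectories must be allowed because $f$ may keep improving toward infinity. They do not occur when $\{J\ge J(\theta(0))\}$ is bounded.

The sampled form of (2) uses the action-value functions $Q_h^\theta$ with the coordinatewise baseline of Wu et al. (2018).

> **Algorithm 1 (Sampled location–scale mirror ascent).** Fix $\eta>0$ and $\theta_0\in\Theta$. For $k=0,1,\dots$:
> 1. Run one episode with $\theta=\theta_k$.
> 2. For each $i=(h,j)$ set $A_i=Q_h^\theta(s_h,a_h)-Q_h^\theta(s_h,a_h^{(j)})$, where $a_h^{(j)}$ is $a_h$ with the noise removed from coordinate $j$.
> 3. Add $\eta\sigma_iM_i\varphi(s_h)\psi(\xi_i)A_i$ to $w_i$, and add $\eta\kappa(\sigma_i)\chi(\xi_i)A_i$ to $u_i$.

The baseline is independent of $\xi_i$. By the policy gradient theorem, the mean increment is $\eta$ times the right-hand side of (2).

## 4 Convergence Analysis

The following assumptions hold throughout.

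**Assumption 4.1 (Noise).** The density $p$ is even and locally absolutely continuous, and $I_1,I_2<\infty$.

**Assumption 4.2 (Dynamics).** The features are bounded, and $\Sigma_i(w,0)\succeq\lambda I$ for all $i,w$ and some $\lambda>0$. The maps $a\mapsto\mathbb P_h(\cdot|s,a)$ are $C^4$ in total variation norm, with derivatives bounded uniformly in $(s,a)$.

The last condition holds, for instance, if the next state is $F(s,a)$ plus nondegenerate Gaussian noise and $F$ is $C^4$ in $a$ with bounded derivatives. Backward induction shows that $f$ and $\Sigma_i(\cdot,0)$ have bounded continuous derivatives up to order four, and that $\|f\|_{C^4}\le C\|r\|$. By (1), the eigenvalues of $M_i$ are bounded above and away from zero.

Our first lemma says that only the densities $p_\nu$ obey a maximum principle. For bounded $g:\mathbb R\to\mathbb R$, write $G(b,\sigma)=\mathbb Eg(b+\sigma\xi)$.

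**Lemma 4.3.** (a) *If $p=p_\nu$ with $0<\nu\le\infty$, then*
$$G_{bb}+\tfrac1\nu G_{\sigma\sigma}=\big(1-\tfrac1\nu\big)\,G_\sigma/\sigma.\tag{4}$$
*At any point with $\sigma>0$, all values of $(G_b,G_\sigma,G_{bb},G_{b\sigma},G_{\sigma\sigma})$ compatible with (4) are attained by some $g\in C_c^\infty$.*

(b) *For any other $p$, some $g\in C_c^\infty$ has $\nabla G(0,1)=0$, $\nabla^2G(0,1)\prec0$ and $g'(0)\ne0$.*

The proof is in Appendix A. Next we measure the force on a small scale. For $p=p_\nu$ put $\alpha=\min(\nu,2)$. Let $W(\sigma)=\sigma^\alpha$ if $\nu\ne2$, and $W(\sigma)=\sigma^2\log(e+1/\sigma)$ if $\nu=2$. With a suitable constant $c_\nu>0$, define
$$\mathcal Lg(b)=\begin{cases}c_\nu\, g''(b),&\nu\ge2,\\[2pt] c_\nu\displaystyle\int_0^\infty\frac{g(b+y)+g(b-y)-2g(b)}{y^{1+\nu}}\,dy,&\nu<2.\end{cases}$$
We write $\mathcal L_i$ for this operator acting on the variable $b_i$.

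**Lemma 4.4.** *Let $p=p_\nu$, $D=\sigma\partial_\sigma$ and $k\in\{0,1,2\}$. For bounded $\sigma$ we have $|D^k(G-g)|\le C\|g\|_{C^2}W(\sigma)$. As $\sigma\to0$, uniformly in $b$ and $g$,*
$$D^k(G-g)=W(\sigma)\big(\alpha^k\mathcal Lg+o(1)\|g\|_{C^3}\big).$$

The proof is in Appendix B. We now describe the generic set of rewards. Call $\theta\in\overline\Theta$ *critical* if $\Gamma_i:=(\nabla_{w_i}J,D_iJ)$ vanishes for all $i$, where $D_iJ=0$ when $\sigma_i=0$. The *free coordinates* of block $i$ at $\theta$ are $(w_i,\sigma_i)$ if $\sigma_i>0$, and $w_i$ otherwise. A reward is *regular* if at every critical point:

- **(R1)** for each nonempty set of blocks, the Hessian of $J$ in their free coordinates is nonsingular;
- **(R2)** $\mathcal L_iJ\ne0$ whenever $\sigma_i=0$.

**Lemma 4.5.** *For $p=p_\nu$, the regular rewards form a generic set.*

The proof is in Appendix C. We can now state the classification.

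**Theorem 4.6.** *Fix any dynamics and features satisfying Assumption 4.2. The KL flow is exact if and only if $p=p_\nu$ with $2\le\nu\le\infty$. More precisely:*

(i) *Let $\nu\ge2$. For a regular reward, almost every bounded trajectory converges to a point $(w^*,0)$ with $\nabla f(w^*)=0$ and $\nabla^2f(w^*)\prec0$. For any reward, each such point attracts a neighborhood.*

(ii) *Let $\nu<2$. For a regular reward, almost no trajectory converges to a point $(w^*,0)$ with $\nabla f(w^*)=0$. For a nonempty open set of rewards, almost every trajectory from some nonempty open set converges to a point $(w_\infty,0)$ with $\nabla f(w_\infty)\ne0$.*

(iii) *Let $p$ be none of the $p_\nu$. There are nonempty open sets of rewards and initial points for which every continuous path with nondecreasing $J$ stays in a compact set where $\min_i\sigma_i\ge1/2$ and $\nabla f\ne0$.*

Part (iii) applies to the ascent flow of every mirror map. The failure in part (ii) can be repaired. Call $w^*$ a *stable optimum* if
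$$\nabla f(w^*)=0,\qquad\nabla^2f(w^*)\prec0,\qquad\mathcal L_if(w^*)<0\ \text{ for all }i.\tag{5}$$
For $\nu\ge2$ the last condition follows from the second. For $\nu<2$ it compares $w^*$ with arbitrarily distant policies. Every nondegenerate global maximizer satisfies it, since the integrand is nonpositive and is negative for small $y$.

**Theorem 4.7.** *Let $p=p_\nu$ with $0<\nu<2$. The barrier flow is exact. For a regular reward, almost every bounded trajectory converges to $(w^*,0)$ with $w^*$ a stable optimum. For any reward, each stable optimum attracts a neighborhood, and no trajectory converges to a point $(w^*,0)$ with $\mathcal L_if(w^*)>0$ for some $i$.*

Both theorems are proved in Appendix D. Together they show that Student tails reject some nondegenerate local optima exactly when $\nu<2$, which is also exactly when the KL flow is biased. The barrier keeps the first effect and removes the second.

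We call the KL flow with $\nu<2$ the *collapsing case*. The KL flow with $\nu\ge2$ and the barrier flow form the *persistent case*. The distinction survives sampling.

**Theorem 4.8.** *Let $p=p_\nu$ and let $w^*$ be a stable optimum. There are $\eta_0,C>0$ such that for each $\delta\in(0,1)$, some neighborhood of $(w^*,0)$ has the following property. If Algorithm 1 starts there with a constant step $\eta\le\eta_0$, then with probability at least $1-\delta$ it converges to a point $(w_\infty,0)$, where*

- *$w_\infty=w^*$ in the persistent case;*
- *$\|w_\infty-w_0\|\le C\delta^{-1}\sum_i\sigma_{i,0}^{2-\nu}$ in the collapsing case.*

The proof is in Appendix E. In the collapsing case, a small initial scale freezes the policy near its starting point whatever the step size.

## 5 Worked Examples

Both examples have $H=m=d=1$, so that $f=r$.

**A single hill.** For the Cauchy policy $I_1=I_2=1/2$, and the KL flow is $(\dot b,\dot\sigma)=2\sigma^2\nabla J$. By (4), $J$ is harmonic, so the flow conserves its harmonic conjugate. For $r(a)=1/(1+a^2)$ these two functions are
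$$\frac{1+\sigma}{b^2+(1+\sigma)^2}\qquad\text{and}\qquad\frac{b}{b^2+(1+\sigma)^2}.$$
From $(b,\sigma)=(1,1)$ the flow follows the circle $b^2+(1+\sigma)^2=5b$. It converges to $\sigma=0$ and $b=(5-\sqrt{21})/2\approx0.21$. The optimum $b=0$ is reached only from initial points with $b=0$.

**Two goals.** This is a one-step analogue of the Pathological Mountain Car of Bedi et al. (2022). Let $r(a)=g(a)+Mg(a-R)$ with $M>1$ and $R\ge2$. Here $g\ge0$ is a smooth bump supported in $[-1,1]$, with a nondegenerate global maximum at $0$. For $\nu\ge2$ the low goal attracts an open set however large $M$ is. For the Cauchy policy,
$$\mathcal Lf(0)\ge\mathcal Lg(0)+c_1M(R+1)^{-2}\textstyle\int g.$$
Once $M$ exceeds a constant times $R^2$, no trajectory of the barrier flow converges to the low goal. The high goal remains an attractor.

## 6 Conclusion

Among symmetric location–scale policies, KL mirror ascent is exact for a single one-parameter family, running from the Student law with two degrees of freedom to the Gaussian. Heavier Student tails become exact after a change of mirror map, and they then reject shallow optima.

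Our global results concern the small-step flow with separate parameters for each stage. The sampled result is local and assumes exact action values and feature covariances. Global guarantees with a learned critic remain open.

# Appendix

Constants $c,C>0$ may change from line to line. They may depend on the problem and on the bounded region under consideration. Balls and neighborhoods are taken relative to $\overline\Theta$.

## A Proof of Lemma 4.3

For $g\in C_c^\infty$ the function $G$ is smooth on $\sigma>0$. Its five derivatives at $(0,1)$ are the expectations of
$$g'(\xi),\quad\xi g'(\xi),\quad g''(\xi),\quad\xi g''(\xi),\quad\xi^2g''(\xi).$$
A linear relation among them, valid for all $g$, has the form $\mathbb E[A(\xi)g''(\xi)+B(\xi)g'(\xi)]=0$. Here $A$ and $B$ are polynomials of degree at most $2$ and $1$.

Such a relation says that $(Ap)'-Bp$ equals a constant $K$. Take $\zeta\in C_c^\infty$ with $\int\zeta=1$ and integrate against $\zeta(x/R)/R$. This gives
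$$K=-\mathbb E\big[A(\xi)\zeta'(\xi/R)/R^2+B(\xi)\zeta(\xi/R)/R\big],$$
which tends to $0$ as $R\to\infty$ by bounded convergence. The relations therefore correspond exactly to the solutions of Pearson's equation
$$(Ap)'=Bp.\tag{6}$$

(a) For $p_\nu$, equation (6) reads $A\psi=A'-B$, so $A\psi$ is a polynomial of degree at most one. By Example 1, $A$ is then a multiple of $1+x^2/\nu$, and $B$ is the same multiple of $-(1-1/\nu)x$. Thus (4) is the only relation at $(0,1)$.

An affine change of variable transfers this to every point, which proves the attainability claim. It also shows that the kernel $\sigma^{-1}p_\nu((a-b)/\sigma)$ solves (4). Hence (4) holds for all bounded $g$.

(b) Suppose the subspace $\{\nabla^2G(0,1):\nabla G(0,1)=0\}$ contains no negative definite matrix. Separating it from that open cone gives a nonzero $N\succeq0$ orthogonal to it. Then $\operatorname{tr}(N\nabla^2G(0,1))$ is a linear function of $\nabla G(0,1)$. So (6) holds with $A(x)=(1,x)N(1,x)^\top$.

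Since $p$ is even, the odd part of (6) is
$$\big((a_0+a_2x^2)p\big)'=\beta xp,\qquad a_0,a_2\ge0,\quad a_0+a_2>0.$$
If $a_0=0$, then $p$ is a power of $|x|$, which is not integrable. If $a_2=0$, then $p$ is Gaussian. Otherwise $p$ is an integrable power of $a_0+a_2x^2$, hence a Student density. All three cases are excluded, so some $g$ has $\nabla G(0,1)=0$ and $\nabla^2G(0,1)\prec0$.

Finally, $g'(0)$ is not a linear function of $\nabla G(0,1)$. Indeed, for $g=\epsilon\zeta(x/\epsilon)$ with $\zeta'(0)=1$, we have $g'(0)=1$ while $\nabla G(0,1)\to0$ as $\epsilon\to0$. So some test function has $\nabla G(0,1)=0$ and $g'(0)\ne0$. Adding a small multiple of it, if necessary, completes the proof. ∎

## B Proof of Lemma 4.4

Put $\chi_0=1$, $\chi_1=\chi$ and $\chi_2=\chi^2-x\chi'$. Differentiating the kernel gives $D^kG=\mathbb E[g(b+\sigma\xi)\chi_k(\xi)]$. The $\chi_k$ are even, and $\chi_1,\chi_2$ have mean zero. Hence
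$$D^k(G-g)=\mathbb E[\rho(\sigma\xi)\chi_k(\xi)],\qquad\rho(y)=\tfrac12\big(g(b+y)+g(b-y)\big)-g(b).$$
Taylor's theorem gives
$$|\rho(y)|\le C\|g\|_{C^2}\min(1,y^2),\qquad|\rho(y)-\tfrac12g''(b)y^2|\le C\|g\|_{C^3}\,y^2\min(1,|y|).$$
For finite $\nu$, the function $\chi_k$ is bounded and tends to $\nu^k$ at infinity.

*Case $\nu>2$.* Here $\mathbb E\xi^2|\chi_k|<\infty$. Applying $D^k$ to $\sigma^2\mathbb E\xi^2$ gives $\mathbb E\xi^2\chi_k=2^k\mathbb E\xi^2$. Dominated convergence yields the expansion.

*Case $\nu=2$.* Here $p(x)\sim c|x|^{-3}$. On $|\xi|\le1/\sigma$, the quadratic term contributes $(c2^k+o(1))g''(b)\sigma^2\log(1/\sigma)$. The remainder and the range $|\xi|>1/\sigma$ contribute $O(\sigma^2\|g\|_{C^3})$.

*Case $\nu<2$.* Substitute $y=\sigma\xi$. As $\sigma\downarrow0$, the function $\sigma^{-1-\nu}p(y/\sigma)$ increases to $c|y|^{-1-\nu}$. Dominated convergence applies again.

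In each case $\mathbb E[\min(1,\sigma^2\xi^2)|\chi_k|]\le CW(\sigma)$, which proves the upper bound. ∎

We record what the lemma gives when applied to one block at a time in (1). On bounded sets, for $i\ne j$,
$$|D_iJ|+|D_i^2J|+\|D_i\nabla_wJ\|+\max_l\|D_iM_l\|\le CW(\sigma_i),\qquad|D_iD_jJ|\le CW(\sigma_i)W(\sigma_j).\tag{7}$$
Also $\|\nabla_wJ-\nabla f\|\le C\sum_iW(\sigma_i)$. The functions $\Gamma_i$ and $\mathcal L_iJ$ are continuous on $\overline\Theta$. If $\theta\to\theta^*$ and $\sigma_i^*=0$, then
$$D_i^kJ(\theta)=W(\sigma_i)\big(\alpha^k\mathcal L_iJ(\theta^*)+o(1)\big),\qquad k=1,2.\tag{8}$$

## C Proof of Lemma 4.5

Partition $\overline\Theta$ into *faces* according to which scales vanish. Derivatives in this proof are taken within a face.

**Test rewards.** Fix a point $\theta^0$ and a block $i=(h,j)$. Consider the reward $\gamma(s)\,g(a_j-\varphi(s)^\top w_i^0)$ paid at stage $h$, with $\gamma$ bounded. Subtract a constant from $g$ so that $G(0,\sigma_i^0)=0$. The value of this reward is
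$$\mathbb E_\theta\big[\gamma(s_h)\,G(\varphi(s_h)^\top(w_i-w_i^0),\sigma_i)\big],\tag{9}$$
and the law of $s_h$ depends only on earlier stages.

At $\theta^0$, the gradient of (9) is $(G_b\mathbb E[\gamma\varphi],\,G_\sigma\mathbb E\gamma)$ in block $i$, and zero in the other blocks. Its Hessian in block $i$ is
$$\begin{pmatrix}G_{bb}\,\mathbb E[\gamma\varphi\varphi^\top]&G_{b\sigma}\,\mathbb E[\gamma\varphi]\\G_{b\sigma}\,\mathbb E[\gamma\varphi]^\top&G_{\sigma\sigma}\,\mathbb E\gamma\end{pmatrix}.$$
The only other entries couple earlier stages to $w_i$, with a factor $G_b$, or to $\sigma_i$, with a factor $G_\sigma$. If $\sigma_i^0=0$, then $G=g$ and the $\sigma_i$ entries are absent.

**Step 1: nondegenerate critical points.** Let $\gamma$ range over the entries of $\varphi$. By Lemma 4.3(a) and $\Sigma_i\succ0$, some test rewards $r^1,\dots,r^N$ have gradients forming a basis at $\theta^0$. The matrix $E(\theta)$ of these gradients is invertible on an open set containing a compact neighborhood $\mathcal K$ of $\theta^0$ in its face.

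Countably many such sets $\mathcal K$ cover all faces. By compactness, the rewards satisfying (R1) and (R2) at all critical points in $\mathcal K$ form an open set. By Baire's theorem it suffices to prove that this set is dense.

Given $r$, a point $\theta$ is critical for $r+\sum_lt_lr^l$ exactly when
$$t=\Phi(\theta):=-E(\theta)^{-1}\nabla J_r(\theta).$$
The Hessian at that point is $-E\,\partial\Phi$. The map $\Phi$ is $C^1$ between spaces of equal dimension, so by Sard's theorem it has arbitrarily small regular values.

We may therefore assume that the critical points in $\mathcal K$ are nondegenerate, and hence finite in number. Under a small perturbation they move continuously and no others appear in $\mathcal K$. So we can enforce (R1) and (R2) at one of them at a time.

**Step 2: one critical point.** Let $\theta^0$ now be this point. It suffices to find a reward $\tilde r$ with zero gradient at $\theta^0$ that satisfies (R1) and (R2) there. Indeed, $\theta^0$ then stays critical for $r+t\tilde r$, and each quantity in (R1) and (R2) is a nonzero polynomial in $t$.

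We take $\tilde r$ to be a sum of test rewards over the blocks. In the last three cases below, unspecified first and second derivatives of $G$ are zero. Lemma 4.3(a) permits each choice.

- If $\sigma_i^0=0$, take $\gamma=1$ and $g=1-\cos$. The block Hessian is $\Sigma_i$.
- If $\sigma_i^0>0$ and $\nu<\infty$, take $\gamma=1$, $G_{bb}=1$ and $G_{\sigma\sigma}=-\nu$. The block Hessian is $\operatorname{diag}(\Sigma_i,-\nu)$.
- If $\sigma_i^0>0$, $\nu=\infty$ and $d=1$, take $\gamma=1$ and $G_{b\sigma}=1$. The block Hessian has determinant $-1$.
- If $\sigma_i^0>0$, $\nu=\infty$ and $d\ge2$, add two test rewards. The first has $\gamma=1$ and $G_{\sigma\sigma}=y$, with $y$ large. The second has $G_{bb}=1$, $G_\sigma=\sigma_i^0$, and a weight with $\mathbb E\gamma=0$ and $\mathbb E[\gamma\varphi\varphi^\top]$ nonsingular.

To find the last weight, note that $\mathbb E[\varphi^\top\Sigma_i^{-1}\varphi]=d\ge2$. So some $v$ in the support of $\varphi(s_h)$ has $v^\top\Sigma_i^{-1}v>1$, and $\Sigma_i-vv^\top$ is nonsingular. Take $\gamma=1-\mathbf 1_Z/\Pr(Z)$, where $Z=\{\|\varphi(s_h)-v\|<\epsilon\}$ and $\epsilon$ is small.

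The sum $\tilde r$ has zero gradient. Its Hessian is block diagonal except in the rows and columns that carry $y$ on the diagonal. Each determinant in (R1) is thus a polynomial in $y$ with nonzero leading coefficient, and (R1) holds for large $y$.

If $\sigma_i^0=0$, then (9) shows that shifting $b_i$ by $x$ gives $\tilde r$ the value $1-\cos x$. Hence $\mathcal L_iJ_{\tilde r}(\theta^0)>0$, and (R2) holds. ∎

## D Proof of Theorems 4.6 and 4.7

In the four lemmas below $p=p_\nu$. The vector field (2) is $C^1$ on $\Theta$. Since $D_iJ$ and $\nabla_wJ$ are bounded, solutions exist for all time, and the time-$t$ maps are diffeomorphisms. Along a trajectory,
$$\dot J=\sum_i\Big(\sigma_i^2\,\nabla_{w_i}J^\top M_i\nabla_{w_i}J+\kappa(\sigma_i)(D_iJ)^2\Big).\tag{10}$$

Put $\Omega=\kappa W$. As $\sigma\to0$, the function $\Omega(\sigma)$ is asymptotic to a positive constant times
$$\sigma^\nu\ \text{ (collapsing case)},\qquad\sigma^2\log(1/\sigma)\ \text{ ($\nu=2$)},\qquad\sigma^2\ \text{ (otherwise)}.\tag{11}$$
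The *basin* of a point is the set of initial points in $\Theta$ whose trajectories converge to it.

**Lemma D.1.** *In the persistent case, every bounded trajectory accumulates at a critical point. If the reward is regular, it converges to that point.*

*Proof.* By (7) and (11), $\frac d{dt}\sigma_i^{-2}\le C\log(e+\sigma_i^{-2})$. Hence $\sigma_i^2\ge c/(t\log t)$ for $t\ge2$. On bounded sets $\kappa(\sigma)\ge c\sigma^2$, so (10) gives
$$\dot J\ge\frac{c}{t\log t}\sum_i\|\Gamma_i\|^2.$$
Since $J$ is bounded and $\int^\infty dt/(t\log t)=\infty$, the trajectory accumulates at a critical point $\theta^*$.

Now let the reward be regular, and put $S=\{i:\sigma_i^*>0\}$. A small enough open ball $\mathcal N$ around $\theta^*$ has the following property.

(∗) *Let $T$ be a set of blocks. If two points of $\mathcal N$ agree outside $T$, and both satisfy $\Gamma_i=0$ for all $i\in T$, then they coincide.*

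Indeed, by (8) and (R2), both points have $\sigma_i=0$ for $i\in T\setminus S$. The segment between them therefore moves only coordinates of $T$ that are free at $\theta^*$. The gradient in these coordinates vanishes at both ends. By (R1) and continuity, the corresponding Hessian averaged along the segment is nonsingular. This proves (∗).

Suppose the trajectory does not converge. Among its accumulation points in $\mathcal N$, choose $\theta'$ for which $U=\{i:\Gamma_i(\theta')\ne0\}$ has the most elements. Take a small closed ball $\mathcal B\subset\mathcal N$ around $\theta'$ which the trajectory leaves infinitely often, and on which $\Gamma_i\ne0$ for all $i\in U$.

If $\mathcal B$ is small enough, then $\|\dot\theta_i\|\le C\dot J$ on $\mathcal B$ for each $i\in U$. When $\sigma_i'>0$, this holds because the $i$th term of (10) is bounded below. When $\sigma_i'=0$, we have $\nabla_{w_i}J(\theta')\neq0$, so that term is at least $c\sigma_i^2$. In that case also $\|\dot\theta_i\|\le C(\sigma_i^2+\sigma_i\Omega(\sigma_i))\le C\sigma_i^2$.

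Take times $t_k\to\infty$ with $\theta(t_k)\to\theta'$, and follow the trajectory from $t_k$ until it exits $\mathcal B$. The gain in $J$ over this interval tends to zero. Hence so does the displacement of the blocks in $U$.

The exit points therefore accumulate at some $\theta''\ne\theta'$ in $\mathcal B$ that agrees with $\theta'$ on $U$. By the maximality of $U$, we have $\Gamma_i(\theta'')=0$ for all $i\notin U$. This contradicts (∗). ∎

**Lemma D.2.** *For a regular reward, a critical point $\theta^*$ with $\sigma^*\ne0$ has a null basin.*

*Proof.* Let $S=\{i:\sigma_i^*>0\}$. For $i\in S$, equations (1) and (4) give $J_{b_ib_i}+J_{\sigma_i\sigma_i}/\nu=0$ at $\theta^*$. So the Hessian $\mathsf H_S$ in the blocks of $S$ is not negative definite. By (R1) it has a positive eigenvalue.

For $i\notin S$ use the coordinate $z_i=\sigma_i^{\alpha/2}$. By (7), the $z_i$-derivatives of $\nabla_wJ$, of each $M_l$ and of each $D_lJ$ are $O(W(\sigma_i)/z_i)$. This bound tends to zero with $z_i$, so these functions extend evenly across $z_i=0$ as $C^1$ functions. The equations for such a block are
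$$\dot w_i=|z_i|^{4/\alpha}M_i\nabla_{w_i}J,\qquad\dot z_i=\tfrac\alpha2\,z_i\,\kappa(|z_i|^{2/\alpha})\,D_iJ.$$
Their right-hand sides are $C^1$ and have zero derivative at $\theta^*$.

The linearization at $\theta^*$ is therefore block triangular, with a diagonal block $P\mathsf H_S$ where $P\succ0$. This block is similar to $P^{1/2}\mathsf H_SP^{1/2}$, so it has a positive eigenvalue.

We apply the center-stable manifold theorem (Shub, 1987, Theorem III.7) to the time-one map. It states that if a $C^1$ local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one, then all points whose forward orbits stay in a small neighborhood lie on a Lipschitz graph of positive codimension. The basin is contained in countably many preimages of this null set. ∎

**Lemma D.3.** *The basin of $(w^*,0)$ is empty if $\mathcal L_if(w^*)>0$ for some $i$. Suppose instead that $\mathcal L_if(w^*)<0$ for all $i$, that $\nabla f(w^*)=0$, and that $\mathsf H=\nabla^2f(w^*)$ is nonsingular. Then the basin is null if (a) $\mathsf H$ has a positive eigenvalue, or (b) we are in the collapsing case.*

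*Proof.* By (8), near $(w^*,0)$ we have
$$\dot u_i=(\alpha\mathcal L_if(w^*)+o(1))\,\Omega(\sigma_i).$$
A positive coefficient prevents $\sigma_i\to0$, which proves the first claim.

If all coefficients are negative, integration shows that $\sigma_i(t)/\bar\sigma(t)\to k_i$ on every trajectory in the basin. The constants $k_i>0$ do not depend on the trajectory. In the three cases of (11), $\bar\sigma(t)$ is $t^{-1/\nu}$, $(t\log t)^{-1/2}$ and $t^{-1/2}$.

In the coordinates $(w,u)$, define the convex sets
$$\mathcal B_t=\{\|w-w^*\|\le\delta,\ \ |u_i-\log(k_i\bar\sigma(t))|\le1\text{ for all }i\}.$$
Let $\mathcal E_\tau$ be the Borel set of time-$\tau$ positions of those trajectories in the basin that lie in $\mathcal B_t$ for all $t\ge\tau$. It suffices to show that $\mathcal E_\tau$ is null for one small $\delta$ and all large integers $\tau$.

On $\mathcal B_t$ with $t\ge\tau$, estimates (7) and (8) give
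$$\partial_w\dot w=\bar\sigma^2(P\mathsf H+O(\epsilon)),\qquad\partial_u\dot w=O(\epsilon\bar\sigma^2),$$
$$\partial_w\dot u=O(\Omega(\bar\sigma)),\qquad\partial_u\dot u=-\Omega(\bar\sigma)(\Lambda+O(\epsilon)).$$
Here $P$ is symmetric and $\Lambda$ is diagonal, both with eigenvalues in a fixed interval $[c,C]$. The number $\epsilon$ can be made arbitrarily small by the choice of $\delta$ and $\tau$. The second estimate uses $\nabla f(w^*)=0$. The fourth uses $\partial_{u_i}\dot u_i=(D\kappa)D_iJ+\kappa D_i^2J$ and $0\le D\kappa\le2\kappa$.

Let $(v,y)$ be the difference of the $(w,u)$-coordinates of two such trajectories. Averaging the Jacobian along the segment between them gives, with a new $P$ obeying the same bounds,
$$\dot v=\bar\sigma^2\big(P\mathsf Hv+O(\epsilon)(\|v\|+\|y\|)\big),\qquad\tfrac d{dt}\|y\|^2\le\Omega(\bar\sigma)\big(C\|v\|^2-c\|y\|^2\big).\tag{12}$$
For any fixed $K'$, we can take $\epsilon$ so small that $\|y\|\le K'\|v\|$ implies
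$$\tfrac d{dt}\,v^\top\mathsf Hv\ge c\bar\sigma^2\|v\|^2,\qquad\big|\tfrac d{dt}\|v\|^2\big|\le C\bar\sigma^2\|v\|^2.\tag{13}$$
Fix $c,C$ valid in both (12) and (13). They do not depend on $K'$.

In case (a), let $v_0$ be an eigenvector with eigenvalue $\lambda_+>0$. Put $q=v^\top\mathsf Hv$ and fix $0<\mu<\min(\lambda_+,c/C)$.

In case (b), let $v_0$ be any nonzero vector. Put $\mu=1$ and $q=\|v\|^2\exp(C\int_\tau^t\bar\sigma^2)$. Since $\bar\sigma^2$ is now integrable, $\|v\|^2\le q\le2\|v\|^2$ for large $\tau$.

In both cases fix $K>C/(c\mu)$ and consider the cone
$$q\ge\mu\|v\|^2,\qquad\|y\|^2\le Kq.$$
Take $\epsilon$ small enough that (13) holds in this cone. Then $q$ is nondecreasing there, and the first inequality is preserved. When $\|y\|^2=Kq>0$, (12) shows that $\|y\|^2$ strictly decreases. So the cone is forward invariant.

Suppose two points of $\mathcal E_\tau$ differ by a nonzero multiple of $(v_0,0)$. Their difference starts in the cone, so $q(t)\ge q(\tau)>0$ for all $t\ge\tau$. But both trajectories converge to $(w^*,0)$, so $q(t)\to0$. This is a contradiction. Thus $\mathcal E_\tau$ meets every line in that direction at most once, and it is null by Fubini's theorem. ∎

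**Lemma D.4.** *Let $w^*$ be a stable optimum. In the persistent case, $(w^*,0)$ attracts a neighborhood. In the collapsing case, almost every trajectory from some neighborhood converges to a point $(w_\infty,0)$ with $\nabla f(w_\infty)\ne0$.*

*Proof.* By (8), $D_iJ\le-cW(\sigma_i)$ near $(w^*,0)$. So this point is a strict local maximum of $J$ on $\overline\Theta$, and it is the only critical point nearby. Trajectories that start close enough stay nearby, and along them $\sigma\to0$.

In the persistent case they accumulate at $(w^*,0)$ by Lemma D.1. Monotonicity of $J$ then forces convergence.

In the collapsing case, $\frac d{dt}\sigma_i^{2-\nu}\le-c\sigma_i^2$ and $\|\dot w_i\|\le C\sigma_i^2$, so $w$ converges. By Lemma D.3(b), its limit differs from $w^*$ for almost every initial point. No other nearby point is stationary for $f$. ∎

**Proof of Theorem 4.6(i) and Theorem 4.7.** For a regular reward, critical points are isolated within their faces, so there are countably many. By Lemma D.1, every bounded trajectory converges to one of them. By Lemmas D.2 and D.3, every critical point has a null basin unless it is $(w^*,0)$ with $w^*$ satisfying (5). Lemma 4.5 now gives exactness. The statements for arbitrary rewards follow from Lemmas D.3 and D.4.

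**Proof of Theorem 4.6(ii).** The first claim follows from Lemma D.3 and countability. For the second, take $r_h(s,a)=\sum_j\cos a_j$. Then $f\le Hm=f(0)$ everywhere, and $f(w)\le Hm-c\|w\|^2$ near $0$. So $0$ is a nondegenerate global maximizer, hence a stable optimum. Every nearby reward also has a stable optimum, and Lemma D.4 applies.

**Proof of Theorem 4.6(iii).** Take $g$ from Lemma 4.3(b) and put $r_h(s,a)=\sum_jg(a_j)$. Near $\theta^0=(0,\mathbf 1)$,
$$J(\theta)=\sum_i\mathbb E_\theta\,G(\varphi(s_h)^\top w_i,\sigma_i)\le J(\theta^0)-c\big(\lambda\|w\|^2+\|\sigma-\mathbf 1\|^2\big).$$
Also $\partial_{b_i}f(0)=g'(0)\ne0$. Choose a small closed ball around $\theta^0$ on which $\min_i\sigma_i\ge1/2$ and $\nabla f\ne0$. On a smaller closed ball, $J$ exceeds its maximum over the boundary of the first. These properties persist for nearby rewards. A continuous path with nondecreasing $J$ that starts in the smaller ball cannot leave the larger one.

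Every generic set meets every nonempty open subset of $\mathcal R$. Parts (ii) and (iii) therefore rule out exactness, which completes the classification. ∎

## E Proof of Theorem 4.8

Let $\mathcal N=\{\|w-w^*\|\le\epsilon,\ \max_i\sigma_i\le\epsilon\}$. Take $\epsilon<1$ so small that on $\mathcal N$ we have $-C\Omega(\sigma_i)\le\kappa D_iJ\le-c\Omega(\sigma_i)$, and $w^*$ is the only stationary point of $f$. Choose a function $V$ with bounded derivatives up to order two that equals $f(w^*)-f(w)$ for $\|w-w^*\|\le\epsilon$ and is bounded below by a positive constant elsewhere.

Stop the algorithm when it leaves $\mathcal N$. Write $\Delta$ for an increment taken before that time, $\mathbb E_k$ for conditional expectation given the past, and $\underline\sigma=\min_i\sigma_i$.

**One-step estimates.** The functions $Q_h^\theta$ are uniformly bounded and Lipschitz in the action, so $|A_i|\le C\min(1,\sigma_i|\xi_i|)$. For small $\eta_0$ this gives
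$$\mathbb E_k\|\Delta w_i\|^2\le C\eta^2\sigma_i^4,\qquad\mathbb E_k\big[(\Delta u_i)^2e^{2|\Delta u_i|}\big]\le C\eta^2\Omega(\sigma_i).$$
For finite $\nu$ we used that $\chi$ is bounded. For the Gaussian we used $\mathbb E[\xi^2\chi^2e^{C\eta_0|\chi|}]<\infty$.

Since $|e^x-1-x|\le x^2e^{|x|}$, for each fixed $\beta\in[-2,2]$ we obtain
$$\mathbb E_k\,\Delta\sigma_i^\beta=\sigma_i^\beta\big(\beta\eta\,\kappa D_iJ+O(\eta^2\Omega(\sigma_i))\big).\tag{14}$$
Take $\beta=\min(\nu,1)$ and reduce $\eta_0$ if necessary. Since $\Omega(\sigma)\ge c\sigma^2$, equation (14) gives $\mathbb E_k\Delta\sigma_i^\beta\le-c\eta\sigma_i^{2+\beta}$.

We also have $\|\nabla_wJ-\nabla f\|^2\le C\sum_iW(\sigma_i)^2\le C\sum_i\sigma_i^\beta$. Taylor's formula and Young's inequality then give
$$\mathbb E_k\Delta V\le-c\eta\,\underline\sigma^2\|\nabla f\|^2+C\eta\sum_i\sigma_i^{2+\beta}.$$

**Confinement.** For a large constant $K$, the function $Z=V+K\sum_i\sigma_i^\beta$ therefore satisfies
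$$\mathbb E_k\Delta Z\le-c\eta\Big(\underline\sigma^2\|\nabla f\|^2+\sum_i\sigma_i^{2+\beta}\Big).$$
The stopped process $Z_k$ is a nonnegative supermartingale, and $Z\ge c$ outside $\mathcal N$. The probability of ever leaving $\mathcal N$ is thus at most $Z_0/c$. This is below $\delta/2$ when $\theta_0$ is close enough to $(w^*,0)$.

On the event of never leaving, almost surely $\sigma_k\to0$, the sequence $V(w_k)$ converges, and
$$\sum_k\underline\sigma_k^2\|\nabla f(w_k)\|^2<\infty.\tag{15}$$

**Persistent case.** Put $Y=e+\sum_i\sigma_i^{-2}$. By (11) and (14), $\mathbb E_k\Delta Y\le C\eta\log Y$. Concavity gives
$$\mathbb E_k\,\Delta\log\log Y\le C\eta/Y\le C\eta\,\underline\sigma^2.$$
We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E_kX_{k+1}\le X_k+B_k$, then $X_k$ has a finite limit almost surely on $\{\sum_kB_k<\infty\}$.

Since $Y_k\to\infty$ on the event of never leaving, $\sum_k\underline\sigma_k^2=\infty$ almost surely there. By (15), a subsequence of $w_k$ tends to $w^*$. Since $V(w_k)$ converges, its limit is $0$, and $w_k\to w^*$.

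**Collapsing case.** With $\beta=2-\nu$ and $\eta_0$ small, equation (14) gives $\mathbb E_k\Delta\sigma_i^{2-\nu}\le-c\eta\sigma_i^2$. Also $\mathbb E_k\|\Delta w_i\|\le C\eta\sigma_i^2$. For the stopped process, summing over $k$ yields
$$\mathbb E\sum_k\|\Delta w_k\|\le C\sum_i\sigma_{i,0}^{2-\nu}.$$
Markov's inequality at level $\delta/2$, combined with the confinement bound, completes the proof. ∎
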